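# BFGS Can Converge to a Nondegenerate Saddle Point from an Open Set of Starting Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trust region and line search methods whose Hessian approximations are generated by the BFGS formula, without resetting or rescaling. We show that every indefinite quadratic form in $n\ge 2$ variables has an arbitrarily small $C^\infty$ perturbation, vanishing to infinite order at the origin, for which BFGS converges to the saddle point at the origin from an open set of initial points and positive definite initial matrices. Every step is a full step. It passes the trust region ratio test, satisfies the strong Wolfe conditions with the usual constants, and does not trigger Powell's damping.

For a second perturbation of the same kind, the iterates remain bounded and their gradients stay away from zero, again for an open set of starting data. Both results carry over to the trust region algorithm of Byrd, Schnabel and Shultz with BFGS matrices, applied to linearly constrained problems with at least two degrees of freedom. The functions are specially constructed and are not analytic.

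## 1. Introduction.

A principal reason for using a trust region to solve

$$\underset{v\in R^n}{\text{minimize}}\ f(v)\qquad\text{subject to}\quad c(v)=0 \tag{1.1}$$

is the strength of the resulting convergence theory. Byrd, Schnabel and Shultz [1985] analyze such a method, in which a matrix $B_k$ approximates the Hessian of the Lagrangian. Under their standard assumptions it has these two properties, among others.

(1) When the $B_k$ are bounded, the constraint values and projected gradients tend to zero.

(2) When the $B_k$ are exact, the limit of a convergent run satisfies the second order necessary conditions.

They close by raising the question of a practical quasi-Newton version. The natural candidate is the BFGS update. Its matrices are neither exact nor known to be bounded, so neither theorem applies. Property (2) cannot hold for every start, since symmetry may keep the iterates in a subspace on which a saddle point is a minimizer. One would expect such failures to need exceptional starting data, however. The real question is whether the conclusions of (1) and (2) hold for almost every start.

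We show that neither does. For suitable $C^\infty$ functions, each conclusion fails on an open set of pairs $(v_0,B_0)$. This happens already without constraints. The saddle point may have any indefinite Hessian, and in particular it may be nondegenerate of any index from $1$ to $n-1$. No step is ever rejected, so a second order correction does not help, and the same runs are produced by the standard line search method.

For the gradient method the situation is different. If $f$ is $C^2$ with Lipschitz gradient and the step length is fixed and small, then a strict saddle point attracts only a null set (Lee, Simchowitz, Jordan and Recht [2016]). Recent methods with second order guarantees, such as those of Fang, Na, Mahoney and Kolar [2024], Dimou and O'Neill [2026], and Dragomir, Jiang, Sun and Boumal [2026], use second derivatives or estimates of them. BFGS matrices need not approach the Hessian even at a strong minimizer; see Ge and Powell [1983].

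The closest earlier work concerns property (1). Powell [1976] proved convergence of BFGS with Wolfe line searches on convex functions. Powell [1984], Dai [2002], [2013], and Mascarenhas [2004], [2014] gave nonconvex examples in which the gradients stay away from zero. Some of these have features that ours lack, such as polynomial objectives or exact line searches. Each exhibits a particular trajectory, which leaves open the possibility that a random start removes the failure. We know of no earlier smooth example in which BFGS is shown to fail, in either of our two senses, on an open set.

We take from those papers the plan of prescribing a self-similar sequence of steps and then fitting a function to it. Our additional observation is that a BFGS trajectory depends only on the gradients at the iterates, while its stability also depends on the Hessians there. The Hessians can therefore serve as feedback gains. We choose them to annihilate first order perturbations, by an argument related to the output feedback nullification of Artstein and Weiss [2005]. The main difficulty is to do this without changing the Hessian at the limit. We achieve it by approaching the saddle along a direction of zero curvature, where the gains needed tend to zero exponentially.

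Section 2 describes the algorithm and reduces it to an explicit recurrence. Section 3 constructs a cycle of steps and stabilizes it. Section 4 proves the theorems.

## 2. Description of the Algorithm.

### Notation

Let $g_k=\nabla f(v_k)$, and let $A_k$ be the $n\times m$ matrix of constraint gradients at $v_k$. The step is $s_k$, and $q_k$ is the change in the gradient of the Lagrangian along it. Our constraints will be linear or absent, so $q_k=g_{k+1}-g_k$. We often omit the subscript $k$ and write $+$ for $k+1$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

The trust region method computes $s$ by solving

$$\text{minimize}\ \ g^Ts+\tfrac12 s^TBs\qquad\text{subject to}\quad A^Ts=-\alpha c,\quad \|s\|\le\Delta .$$

Here $\alpha=1$ whenever the shortest solution of $A^Ts=-c$ is shorter than a fixed fraction of $\Delta$. Let $ared$ be the reduction in an $l_1$ merit function and $pred$ the reduction predicted by the model. The step is accepted if $ared/pred\ge\eta$, where $\eta\in(0,1)$. A second order correction is tried, or the radius reduced, only if this test fails. We let $B_0$ be symmetric positive definite and use the update

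$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{qq^T}{q^Ts}. \tag{2.1}$$

Powell's [1978] damping, which changes $q$ if $q^Ts<0.2\,s^TBs$, may be included.

Without constraints, and with the trust region inactive, an accepted step is

$$s=-B^{-1}g,\qquad v_+=v+s. \tag{2.2}$$

We call (2.1)–(2.2) the *BFGS iteration*. A step of it is *regular* if

$$\frac{f(v)-f(v_+)}{\frac12 s^TBs}>\eta\qquad\text{and}\qquad 0.2<\frac{q^Ts}{s^TBs}<1.9 . \tag{2.3}$$

A regular step passes the ratio test and needs no damping. Since $s^TBs=-g^Ts$, it also satisfies

$$f(v_+)<f(v)+\tfrac{\eta}{2}\,g^Ts,\qquad |g_+^Ts|<0.9\,|g^Ts| .$$

It is therefore taken by any strong Wolfe line search that tries the unit step first and has constants $c_1\le\eta/2$ and $c_2\ge0.9$.

The iteration and (2.3) are invariant under linear changes of variables. Thus we may write any indefinite quadratic form as

$$Q(v)=xy+\tfrac12 z^T\Lambda z,\qquad v=(x,y,z)\in R\times R\times R^{n-2},$$

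with $\Lambda$ symmetric. When $n=2$, everything involving $z$ is to be omitted. Near the iterates our perturbations of $Q$ will not depend on $y$, so gradients will have the form $g=(p,x,t)$.

At first we regard $p$ and $t$ as free. A *state* is a triple $S=(v,g,B)$ with $g$ of this form and $B$ positive definite. A *move* computes $v_+$ by (2.2), chooses any $p_+$ and $t_+$ for which $q^Ts>0$, and applies (2.1).

Let $B'$ be the leading $2\times2$ block of $B$, and let $\Gamma$ be its $zz$ block. A state is *planar* if $z=0$, $t=0$ and $B=\mathrm{diag}(B',\Gamma)$. A move from a planar state with $t_+=0$ is called planar. It gives a planar state with the same $\Gamma$.

For $x>0$ we replace $(x,y,p,B')$ by coordinates $(x,R,w,\nu,\beta,Y)$, with $w,\nu>0$, defined by

$$B'=\begin{bmatrix}\nu/w+\beta^2/\nu&\beta/\nu\\ \beta/\nu&1/\nu\end{bmatrix},\qquad p=\beta x-\frac{\nu(R-1)x}{w},\qquad Y=y+\beta x .$$

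The first component of $g-\nabla Q(v)$ is then

$$u=p-y=2\beta x-Y-\nu(R-1)x/w . \tag{2.4}$$

**Lemma 1**

Consider a planar state with $x>0$, $R>0$ and $R\ne1$, and let $h=1/(1-R)$. The planar moves from it are smoothly parametrized by $w_+>0$, and $\partial w_+/\partial p_+\neq0$. With $\tau=w_+/w$, we have $q^Ts/s^TBs=1/\tau$ and

$$\begin{aligned}
x_+&=Rx, & R_+&=(1+w_+)\,\frac{1+\tau(R-1)}{R}, & \nu_+&=\nu\,\frac{1+wh^2}{1+w_+},\\
\beta_+&=\beta+\nu_+-\nu h, & Y_+&=Y-\nu x+(\beta_+-\beta)Rx .
\end{aligned} \tag{2.5}$$

**Proof:**

Let $d=(R-1)x$, so that $d\neq0$ and $x=-hd$. Omitting zero components, (2.2) gives

$$s=(d,\,-\beta d-\nu x),\qquad s^TBs=\nu d^2(1+wh^2)/w . \tag{2.6}$$

The formulas for $x_+$ and $Y_+$ follow. Now $\det B'=1/w$, and (2.1) multiplies the determinant by $q^Ts/s^TBs$. Hence this ratio is $1/\tau$. Since $q^Ts$ is affine in $p_+$ with slope $d$, the parametrization is as stated.

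The second components of $Bs$ and $q$ are $-x$ and $d$. The $(2,2)$ entry of (2.1) is therefore

$$\frac1{\nu_+}=\frac1\nu-\frac{wh^2}{\nu(1+wh^2)}+\frac{w_+}{\nu(1+wh^2)},$$

which gives $\nu_+$. The second row of $B_+s=q$ gives $\beta_+$, and the first row gives $p_+-p=(\nu_+/w_++\beta_+)d$. Thus

$$\beta_+x_+-p_+=(\beta_+-\beta)x+\frac{\nu d}{w}-\frac{\nu_+d}{w_+}
=\nu_+\Big[x+\frac{(1+w_+)d}{w}-\frac d{w_+}\Big].$$

The left side equals $\nu_+(R_+-1)Rx/w_+$. Hence $R_+Rx=(1+w_+)(x+\tau d)$. □

We call $\tau$ *admissible* if $10/19<\tau<5$. This is the second condition in (2.3).

Moves also have a scaling symmetry. For $a,\kappa>0$, let $D=\mathrm{diag}(a,a\kappa,a\sqrt\kappa\,I)$ and

$$T_{a,\kappa}(v,g,B)=(Dv,\ a^2\kappa D^{-1}g,\ a^2\kappa D^{-1}BD^{-1}).$$

This map takes moves to moves, and $Q(Dv)=a^2\kappa Q(v)$. It multiplies $x$ by $a$, $\nu$ and $\beta$ by $\kappa$, and $Y$ and $u$ by $a\kappa$. It leaves $R$, $w$ and $\Gamma$ unchanged.

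## 3. Construction of a Stable Cycle.

We first find a sequence of moves that restores $x$, $R$ and $w$ but reduces $\nu$.

Call a planar state *steady* if $R=1+w$. By (2.5), a move with $\tau=1$ always produces a steady state. If it also starts from one, it multiplies $x$ by $1+w$ and divides $\nu$ by $w$.

An admissible move from a steady state gives $R_+=(1+\tau w)^2/(1+w)$, which exceeds $1$ because $\tau>1/2$. So pairs of moves with ratios $(\tau,1)$ lead from a steady state to a steady state with any other value of $w$, with $R>1$ throughout.

Our *loop* starts from a steady state with $w=2$ and has five stages.

(i) Make $L$ moves with $\tau=1$, where $L\ge6$ will be large.

(ii) Use pairs $(\tau,1)$ to reach a steady state with $w=0.00048$, the first pair having $\tau\ne1$. Then make one more move with $\tau=1$.

(iii) Make the following six moves. The values of $R_+$ are computed from (2.5) and rounded.

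| $\tau$ | 5 | 5 | 5 | 5 | 8/15 | 5 |
|---|---|---|---|---|---|---|
| $w_+$ | 0.0024 | 0.012 | 0.06 | 0.3 | 0.16 | 0.8 |
| $R_+$ | 1.004324 | 1.029427 | 1.181203 | 2.09771 | 0.87673 | 0.78763 |

To make these moves admissible, we replace $5$ by a fixed, slightly smaller number. By continuity this preserves the strict inequalities drawn from the table below.

(iv) For the next move, $R_+$ has a simple zero as a function of $\tau$ at $1/(1-R)\approx4.709$. Choose $\tau$ near this value so that $R_+=\varepsilon$, where $\varepsilon>0$ is small. Then $w_+=\tilde w(\varepsilon)$, where $\tilde w$ is smooth near $0$ and $\tilde w(0)\approx3.767$.

(v) Make three moves with ratios $1$, $2/\tilde w$, $1$. They are admissible because $2<\tilde w<3.8$, and they end at a steady state with $w=2$.

Let $N$ be the number of moves in the loop.

**Lemma 2**

If $L$ is large enough, then for each $\sigma$ near $1$ there is a value of $\varepsilon$, depending smoothly on $\sigma$, for which the loop starting with $x_0=\nu_0=1$ has the following properties.

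a) $x_N=\sigma$ and $\nu_N=\theta(\sigma)$, where $\theta(\sigma)\le\frac12$ and $|d\log\theta/d\log\sigma|<1$.

b) The numbers $x_0,\dots,x_{N-1}$ are positive and distinct. Only $x_{N-2}$ and $x_{N-1}$ depend on $\sigma$, and their derivatives exceed $1/10$.

c) At every move $R>0$, $R\ne1$ and $\partial R_+/\partial w_+\ne0$.

**Proof:**

After stage (iv), $x$ has a value $\hat x=C3^L$, with $C$ independent of $L$ and $\varepsilon$. The next three values are $\varepsilon\hat x$, $(1+\tilde w)\varepsilon\hat x$ and $9\varepsilon\hat x$. We therefore take $\varepsilon=\sigma/(9\hat x)$, which is small when $L$ is large.

By (2.5), $\theta=2^{-L}\tilde\theta(\varepsilon)$, where $\tilde\theta$ is independent of $L$ and is smooth and positive near $0$. Since $d/d\log\sigma=\varepsilon\,d/d\varepsilon$, part a) follows.

The values of $x$ increase from $1$ up to a value $x^\circ$ at the state with $R\approx2.098$. The next three are approximately $2.10x^\circ$, $1.84x^\circ$ and $1.45x^\circ$. The last two are $\sigma/9$ and $\sigma(1+\tilde w)/9$, which are distinct and less than $1$. Since $\varepsilon\tilde w'(\varepsilon)$ is small, this proves b).

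The conditions on $R$ in c) hold by construction. Also

$$R\,\frac{\partial R_+}{\partial w_+}=1+\frac{(1+2w_+)(R-1)}{w}.$$

This is positive when $R>1$. At the three moves with $R<1$ it is approximately $-1.00$, $-1.27$ and $-1.27$. □

Fix such an $L$. Repeat the loop forever with $\sigma=1$, starting from $x_0=\nu_0=1$ and $\Gamma=I$. The increments of $\beta$ and $Y$ in (2.5) do not depend on $\beta_0$ or $Y_0$, and they decay geometrically. So there is exactly one choice of $\beta_0,Y_0$ for which $\beta_k\to0$ and $Y_k\to0$. We call the resulting sequence $\{S_k^*\}$ the *cycle*. It satisfies

$$S^*_{k+N}=T_{1,\theta(1)}S_k^* .$$

A *variation* $\{\delta S_k\}$ is a solution of the equations for moves, linearized along the cycle. Its free inputs at time $k$ are $\delta p_k$ and $\delta t_k$. Its *planar part* is the variation of $(x,R,w,\nu,\beta,Y)$. Its *transverse part* is the variation of $z$, $t$ and the off-diagonal block of $B$.

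Moves commute with the reflection $z\to-z$. Hence the two parts evolve independently, the planar part obeys the linearization of (2.5), and $\delta\Gamma$ is constant. We consider only variations with $\delta\Gamma=0$. Note that $\delta S_k$ determines $\delta v_{k+1}$.

**Lemma 3**

a) If $k'\ge k+3N$, then any $\delta S_k$ can be continued to a variation that has, at time $k'$, any prescribed planar part and zero transverse part.

b) If $\delta S_{k-1}$ is held fixed, then changing $\delta p_k$ changes $\delta x_{k+1}$.

c) For each $k$ there is a $\delta S_k$, with $\delta x_k\ne0$ and zero transverse part, that can be continued to $\delta S_{k+1}=0$.

d) If $\delta x_k$, $\delta z_k$, $\delta u_k$ and $\delta t_k$ vanish for all large $k$, then $\delta S_k=0$ for all large $k$.

**Proof:**

Part b) follows from Lemma 1 and Lemma 2c).

In (2.5) we have $\partial R_+/\partial w\ne0$ with $w_+$ held fixed, because $R\ne1$. So we may prescribe $\delta x$ and the whole planar part of $\delta S_+$, and then solve in turn for $\delta R,\delta w,\delta\nu,\delta\beta,\delta Y$. This proves c). It also shows that if all planar parts can be reached at one time, then they can all be reached at every later time.

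*The planar part of a).* In stage (i) we have $R=3$, $w=2$ and $h=-\frac12$. Write

$$\delta x=x\xi,\quad \delta R=3\rho,\quad \delta w=2\omega,\quad \delta\nu=\nu\zeta,\quad\delta\beta=\nu b,\quad \delta Y=\nu x e .$$

The linearization of (2.5) is the following constant coefficient system with input $\omega_+$:

$$\begin{aligned}
\xi_+&=\xi+\rho, & \rho_+&=\tfrac43\omega_+-\tfrac23\omega,\\
\zeta_+&=\zeta-\rho+\tfrac13\omega-\tfrac23\omega_+, & b_+&=2b+\zeta+\zeta_+-\tfrac32\rho,\\
e_+&=\tfrac13(2e+4\xi+\zeta)+\zeta_++\tfrac12\rho .
\end{aligned} \tag{3.1}$$

It conserves $\mathcal I=\zeta+\frac32\xi+\frac12\rho$. Substitution shows that it has the solutions $(\xi,\rho,\omega,\zeta,b,e)_k=\lambda^kV(\lambda)$, where

$$V(\lambda)=\Big(1,\ \lambda-1,\ \frac{3\lambda(\lambda-1)}{2(2\lambda-1)},\ -\frac{\lambda+2}{2},\ -\frac{\lambda^2+6\lambda-1}{2(\lambda-2)},\ -\frac{3\lambda^2+4\lambda-3}{2(3\lambda-2)}\Big).$$

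Write (3.1) as $V_+=\mathcal AV+\mathcal B\omega_+$. For all but finitely many $\lambda$, the vector $V(\lambda)$ is a multiple of $(\lambda I-\mathcal A)^{-1}\mathcal B$. It therefore lies in the span of $\mathcal B,\dots,\mathcal A^5\mathcal B$, which is the space reachable from zero in six moves.

The third, fifth and sixth components of $V$ have poles at $\frac12$, $2$ and $\frac23$ respectively. Together with the first two components, they are five linearly independent functions. Hence the reachable space is the whole hyperplane $\mathcal I=0$.

To leave this hyperplane, vary $\log\sigma$ in the preceding loop. At the start of stage (i) this gives $\xi=1$, $\rho=0$ and $\zeta=d\log\theta/d\log\sigma$. Then $\mathcal I\neq0$ by Lemma 2a). So one full loop and six further moves reach every planar part from zero, and by linearity from any initial value.

*The transverse part of a).* The $n-2$ transverse coordinates obey separate copies of one system. For one of them, let $z_k,t_k\in R$ denote the variations of the coordinate and of its gradient component. Let $\ell_k\in R^2$ be the variation of its row in the off-diagonal block of $B$. Regard the vectors $v_k,s_k,g_k,q_k$ of the cycle as elements of $R^2$, and put

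$$\hat g_k=g_k/s_k^TB_ks_k,\qquad \hat q_k=q_k/q_k^Ts_k .$$

Linearizing (2.1) and (2.2) gives

$$z_{k+1}=z_k-t_k-\ell_k^Ts_k,\qquad \ell_{k+1}=\ell_k-t_k\hat g_k+(t_{k+1}-t_k)\hat q_k . \tag{3.2}$$

Define

$$\tilde\ell_k=\ell_k-t_k\hat q_{k-1},\qquad \tilde z_k=z_k+\tilde\ell_k^Tv_k,\qquad \pi_k=\hat q_{k-1}-\hat g_k-\hat q_k .$$

Since $(\hat g_k+\hat q_k)^Ts_k=0$, (3.2) becomes

$$\tilde\ell_{k+1}=\tilde\ell_k+t_k\pi_k,\qquad \tilde z_{k+1}=\tilde z_k+t_k(\pi_k^Tv_k-1).$$

It is thus enough to show that the vectors $(\pi_k,\ \pi_k^Tv_k-1)$ at the interior times of one loop span $R^3$.

Suppose states $k-1$ and $k$ are steady with the same $w$, and the next move has ratio $\tau$. The move between them has ratio $1$, so $g_k^Ts_{k-1}=0$. Therefore $q_{k-1}^Ts_k=s_{k-1}^TB_ks_k=0$, and so $\pi_k^Ts_k=0$. By (2.6), the second component of $\pi_k$ is

$$\frac1{\nu_kx_k}\Big(1-\frac1{1+w}-\frac{\tau w}{1+w}\Big)=\frac{w(1-\tau)}{(1+w)\nu_kx_k}.$$

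The first component of $s_k$ is nonzero. Hence $\pi_k=0$ if $\tau=1$, and otherwise $\pi_k$ is a nonzero normal to $s_k$.

The first case occurs inside stage (i) and supplies the vector $(0,0,-1)$. The second occurs at the end of stage (i) and at the end of stage (ii). By (2.5) and (2.6), the slope of $s_k$ minus the slope of $s_{k-1}$ is $\nu_k(h_k-1)$, which is negative as long as $R_k>1$. So the steps at these two times are not parallel, and their normals span $R^2$. This completes a).

*Part d).* Consider a late occurrence of stage (i), and count time from its start. Here $\xi=\rho=0$, so $\zeta$ is constant by (3.1). Solving (3.1) and using (2.4), we obtain

$$\frac{\delta u_k}{\nu_kx_k}=2b_k-e_k-\zeta+\omega_k
=\omega_02^{-k}-9\zeta+2(b_0+2\zeta)2^k-(e_0-4\zeta)\big(\tfrac23\big)^k .$$

This vanishes for $k=0,1,2,3$ only if $\omega_0=\zeta=b_0=e_0=0$. So the planar part is zero, and it stays zero because $\delta u_k=0$.

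In (3.2), $\ell_k$ is eventually constant and orthogonal to every later step. Hence it is zero. □

Now suppose that the gradient at time $k$ comes from a function $Q+F(x)+z^TG(x)$. At the point of the cycle let $F''=K_k$ and $G'=G_k$. The inputs are then determined by

$$\delta u_k=K_k\,\delta x_k+G_k^T\delta z_k,\qquad \delta t_k=\Lambda\,\delta z_k+G_k\,\delta x_k . \tag{3.3}$$

We call $K_k\in R$ and $G_k\in R^{n-2}$ the *gains*. Once they are chosen, $\delta S_k$ is a linear function of $\delta S_{k-1}$.

**Lemma 4**

There are an integer $M\geq 1$ and gains $K_k^*,G_k^*$, $0\le k\le MN$, equal to zero for $k=0$ and $k=MN$, such that every variation satisfying (3.3) for $1\le k\le MN$ has $\delta S_{MN}=0$.

**Proof:**

We show that any one vector $\delta S_{k_0}$ can be sent to zero by choosing finitely many gains after time $k_0$. Applying this successively to the images of the vectors of a basis, and then appending zero gains, proves the lemma.

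First let the vector evolve with zero gains. There are three cases.

- If $\delta x_k\ne0$ for some $k>k_0$, put $k_1=k-1$.
- If not, but $\delta z_k\neq0$ for some $k>k_0$, change $G_k$ to $\delta z_k$ and put $k_1=k$. This changes $\delta p_k$, so now $\delta x_{k+1}\ne0$ by Lemma 3b).
- Otherwise the variation becomes zero by Lemma 3d), and we are done.

We may therefore assume that the gains are fixed up to a time $k_1$ with $\delta x_{k_1+1}\neq0$.

Let $k_2=k_1+6N$. Let $\mathcal V$ be the affine space of variations, with free inputs, that start from $\delta S_{k_1}$ and have $\delta S_{k_2}=0$. It is nonempty by Lemma 3a). We claim that $\delta x_k$ is not identically zero on $\mathcal V$ for any $k$ with $k_1<k<k_2$.

For $k=k_1+1$ this is our assumption. For the other $k$, it suffices to find a variation that vanishes at $k_1$ and $k_2$ and has $\delta x_k\ne0$. If $k\le k_1+3N$, take one whose first nonzero input is $\delta p_{k-1}$, and then steer it to zero, using parts b) and a) of Lemma 3. If $k>k_1+3N$, steer from zero to the vector in part c) at time $k$, and return to zero at time $k+1$.

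A real affine space is not a finite union of proper affine subspaces. So some member of $\mathcal V$ has $\delta x_k\neq0$ for all $k_1<k<k_2$. For this member we can solve (3.3) at these times, first for $G_k$ and then for $K_k$. At time $k_2$, (3.3) holds with any gains. These gains send the given vector to zero. □

## 4. First and Second Order Results.

The cycle visits the same values of $x$ repeatedly and needs different derivatives at each visit. We now let its amplitude drift slowly, so that these values become distinct. Their separation will be polynomially small, while the derivatives to be interpolated are exponentially small. This is what makes the function smooth.

**Theorem 1**

Let $Q$ be an indefinite quadratic form on $R^n$, $n\ge2$. Let $\eta\in(0,1)$, and let $U$ be an open ball centered at $0$. For each of the alternatives a) and b) below, there are a function $f\in C^\infty(R^n)$ and a nonempty open set $\mathcal U$ of pairs $(v_0,B_0)$, with $B_0$ symmetric positive definite, having the following properties.

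The difference $f-Q$ has compact support in $U$ and vanishes to infinite order at $0$. From every pair in $\mathcal U$, the BFGS iteration takes infinitely many steps, all of them regular, and remains in $U$. Moreover,

a) $v_k\to0$; or, respectively,

b) $\liminf_k\|\nabla f(v_k)\|>0$.

For any given $l$, the $C^l$ norm of $f-Q$ can be made arbitrarily small. The set $\mathcal U$ can be chosen to contain all the pairs $(v_k,B_k)$ of one run.

**Proof:**

We use the coordinates of Section 2. Let $a=0$ for a), and let $a>0$ be small for b). In this proof $S_k$, $x_k$, and so on refer to a reference run, which we construct first.

*Step 1. The reference run.* For $j\ge J_0$, with $J_0$ large, we will choose

$$a_j\in\Big[a+\frac1{j+1},\ a+\frac1j\Big].$$

Then $\sigma_j=a_{j+1}/a_j$ satisfies $\sigma_j\le1$ and $\sigma_j\to1$. Start at time $J_0N$ from a steady state with $w=2$, $x=a_{J_0}$, $\nu=1$ and $\Gamma=I$. Between times $jN$ and $(j+1)N$, follow the loop with parameter $\sigma_j$. As before, choose the initial $\beta$ and $Y$ so that $\beta_k,Y_k\to0$.

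We then have $x_{jN}=a_j$, and $\kappa_j=\nu_{jN}$ satisfies $\kappa_{j+1}\le\kappa_j/2$. Put

$$\phi_k=\tfrac12\sum_{i\ge k}s_i^TB_is_i .$$

Each of $\beta_k$, $Y_k$ and $\phi_k$ is the tail of a geometrically dominated series. Hence, for each fixed $i\geq 0$,

$$T_{a_j,\kappa_j}^{-1}S_{jN+i}\to S_i^*\qquad\text{as } j\to\infty, \tag{4.1}$$

and $\phi_{jN+i}/(a_j^2\kappa_j)$ also converges. In particular $y_k$, $u_k$ and $\phi_k$ are $O(2^{-j})$ during loop $j$.

*Step 2. Separation.* We choose the $a_j$ inductively. Given $a_j$, the choice of $a_{j+1}$ determines $N$ new values of $x$: the last two of loop $j$ and the first $N-2$ of loop $j+1$. By Lemma 2b), these are at least $c_0/j$ apart, and each has derivative at least $1/10$ with respect to $a_{j+1}$.

There are $O(j)$ earlier values. So the choices of $a_{j+1}$ that put a new value within $j^{-4}$ of an earlier one have measure $O(j^{-3})$. The available interval has length $1/((j+1)(j+2))$, so we can avoid these choices. It follows that $|x_k-x_i|\ge c_0k^{-4}$ whenever $i<k$.

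Since $a_{j+1}-a_j=O(j^{-2})$, we also have

$$x_{jN+i}=ax_i^*+x_i^*/j+O(j^{-2}),\qquad 0\le i<N . \tag{4.2}$$

Thus the distance from $x_k$ to the finite set $\{ax_i^*\}$ has exact order $1/k$. For a suitable $C$, this gives $|x_k-x_i|\ge c_0/k$ whenever $i\ge Ck$.

Combining the two estimates, we obtain radii $r_k=c_0k^{-4}$ for which the intervals $[x_k-2r_k,\,x_k+2r_k]$ are pairwise disjoint and do not contain $0$.

*Step 3. Stability.* Take $J_0$ to be a multiple of $M$, and group the loops into blocks of $M$. In the block that starts with loop $j$, set

$$K_{jN+i}=\kappa_jK_i^*,\qquad G_{jN+i}=\sqrt{\kappa_j}\,G_i^*,\qquad 0\le i\le MN .$$

The definitions agree where two blocks meet, since both give zero. Define the quadratics

$$f_k(v)=Q(v)+\phi_k-x_ky_k+u_k(x-x_k)+\tfrac12K_k(x-x_k)^2+(x-x_k)G_k^Tz .$$

Then $f_k(v_k)=\phi_k$ and $\nabla f_k(v_k)=g_k$.

Consider the *model iteration*, which is the BFGS iteration with the value and gradient at time $k$ taken from $f_k$. The reference run is a run of it. The reference steps are regular, since the first ratio in (2.3) is $1$ and every $\tau$ is admissible. It remains a run if $\Gamma=I$ is replaced by any other positive definite matrix.

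Describe a state at time $jN$ by $(\Xi,\Gamma)$. Here $\Xi$ is its difference from the reference state in all entries other than $\Gamma$, after both have been scaled by $T_{a_j,\kappa_j}^{-1}$. One block of the model iteration defines a map

$$\Phi_j:(\Xi,\Gamma)\mapsto(\Xi',\Gamma'),\qquad \Phi_j(0,\Gamma)=(0,\Gamma).$$

In the scaled variables the gains are exactly $K_i^*,G_i^*$. So $\Phi_j$ is a fixed smooth function of $(\Xi,\Gamma)$, of the scaled reference states in the block, and of the ratios $a_{j+M}/a_j$ and $\kappa_{j+M}/\kappa_j$. By (4.1) these parameters converge to those of the cycle. For the limiting parameters, Lemma 4 says that $\partial\Xi'/\partial\Xi=0$ at $(0,I)$.

By continuity and the mean value theorem, there are $\delta_0>0$ and a multiple $J$ of $M$ such that, whenever $j\ge J$, $\|\Xi\|\le\delta_0$ and $\|\Gamma-I\|\le\delta_0$,

$$\|\Xi'\|\le\tfrac12\|\Xi\|,\qquad \|\Gamma'-\Gamma\|\le C\|\Xi\| . \tag{4.3}$$

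For the same reason, every iterate in the block is within $C\|\Xi\|$ of the corresponding reference iterate. The inequalities (2.3) are invariant under scaling and are strict in the limit. So we may also assume that every step in the block is regular.

Now start at the beginning of any block with $j\geq J$, with $\|\Xi\|$ and $\|\Gamma-I\|$ less than a small $\delta$. By induction, (4.3) applies to all later blocks, since the total change in $\Gamma$ is at most $2C\delta$. After $i$ blocks the iterates are within $C\delta2^{-i}$ of the reference iterates. The radii $r_k$ decrease only polynomially. Hence, for small enough $\delta$, the iterate at every later time $k$ satisfies

$$|x-x_k|<r_k . \tag{4.4}$$

*Step 4. The function.* Let $\psi\in C^\infty(R)$ equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$. Let $\chi$ be a smooth function with compact support in $U$ that equals $1$ on a smaller ball $U'$ about $0$. Define

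$$f(v)=Q(v)+\chi(v)\sum_{k\ge JN}\psi\Big(\frac{x-x_k}{r_k}\Big)\big(f_k(v)-Q(v)\big).$$

During loop $j$ the coefficients of $f_k-Q$ are $O(2^{-j/2})$. So the corresponding terms have $C^l$ norm $O(j^{4l}2^{-j/2})$ on $U$, and the series converges in $C^l$ for every $l$. Thus $f\in C^\infty$, and the $C^l$ norm of $f-Q$ tends to zero as $J$ increases. Each term vanishes near the origin, so all derivatives of $f-Q$ vanish there.

For $a$ small, $J$ large and $\delta$ small, the runs in Step 3 stay in $U'$. By (4.4) and Step 2, $f$ coincides with $f_k$ near the iterate at time $k$. Hence the BFGS iteration for $f$ is the model iteration, for all starting pairs near the reference pair at the beginning of a block.

Finitely many regular steps depend continuously on the starting pair. So every reference pair $(v_k,B_k)$ with $k\ge JN$ has an open neighborhood from which all steps are regular, the iterates stay in $U'$, and their distance from the reference iterates tends to zero. Let $\mathcal U$ be the union of these neighborhoods.

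If $a=0$, the reference iterates tend to $0$ by (4.2), which gives a). If $a>0$, the second component of the gradient at each iterate equals $x$, and this stays away from zero by (4.2). That gives b). □

Two consequences are worth recording. The first says that no condition on the eigenvalues of an indefinite Hessian can prevent attraction. The second concerns the customary choice $B_0=I$.

**Corollary**

Let $n\ge2$ and $\eta\in(0,1)$.

a) Suppose $f_0\in C^2(R^n)$ has a critical point $v_*$ with indefinite Hessian. Then $f_0$ can be changed by an arbitrarily small amount in the $C^2$ norm, within an arbitrarily small neighborhood of $v_*$, so that the BFGS iteration converges to $v_*$ by regular steps from a nonempty open set of pairs. The value, gradient and Hessian at $v_*$ are unchanged.

b) Let $\Omega\subset R^n$ be bounded and let $1\le i\le n-1$. There is a $C^\infty$ function with compact level sets, bounded Hessian, and a nondegenerate saddle point of index $i$, such that the BFGS iteration with $B_0=I$ converges to this point by regular steps from every $v_0\in\Omega$.

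**Proof:**

For a), let $Q_0$ be the second order Taylor polynomial of $f_0$ at $v_*$, and let $\chi$ be as above. The function $f_0+\chi((v-v_*)/r)(Q_0-f_0)$ equals $Q_0$ near $v_*$, and its $C^2$ distance from $f_0$ tends to zero with $r$. Apply Theorem 1a) in a ball on which it equals $Q_0$.

For b), take $f$ from Theorem 1a) with $Q$ nondegenerate of index $i$. Change $f$ smoothly outside $U$ so that it equals $\|v\|^2$ far from the origin. Choose $(\bar v,\bar B)\in\mathcal U$ and put

$$\tilde f(v)=r^2f(\bar v+\bar B^{-1/2}v/r).$$

The run for $\tilde f$ from $(v_0,I)$ corresponds to the run for $f$ from $(\bar v+\bar B^{-1/2}v_0/r,\ \bar B)$. For large $r$ this pair lies in $\mathcal U$ for all $v_0\in\Omega$. □We now return to the trust region algorithm for (1.1).

**Theorem 2**

Let $c(v)=A^Tv$, where $A$ has full column rank $m\le n-2$. Let the columns of $Z$ be an orthonormal basis for the null space of $A^T$, and let $H$ be symmetric with $Z^THZ$ indefinite. Fix $\eta\in(0,1)$, $\Delta_0>0$ and positive merit function weights.

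For each alternative below there is an $f\in C^\infty(R^n)$, with Taylor series $\frac12v^THv$ at $0$, and a nonempty open set of pairs $(v_0,B_0)$ from which the trust region algorithm of Section 2 accepts every first trial step and generates bounded iterates. Moreover,

a) $v_k\to0$, a Kuhn-Tucker point that violates the second order necessary conditions; or, respectively,

b) $\liminf_k\|Z^Tg_k\|>0$.

**Proof:**

Apply Theorem 1 on $R^{n-m}$ to the form $\hat Q$ with Hessian $Z^THZ$, using a ball of diameter less than $\Delta_0$. Call the results $\hat f$ and $\hat{\mathcal U}$. Put

$$f(v)=\tfrac12v^THv+(\hat f-\hat Q)(Z^Tv).$$

At a feasible point the step lies in the range of $Z$ and the merit function equals $f$. For such a step, (2.1) changes $Z^TBZ$ by the BFGS formula with vectors $Z^Ts$ and $Z^Tq$.

Suppose that $v$ is feasible, $\Delta\ge\Delta_0$ and $(Z^Tv,Z^TBZ)\in\hat{\mathcal U}$. By induction the algorithm reproduces the BFGS iteration for $\hat f$. Indeed, each step of that iteration is regular and shorter than $\Delta_0$, so it is accepted and the radius is never reduced.

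Now choose a feasible starting pair whose reduced pair lies in $\hat{\mathcal U}$ together with its successor. For all nearby pairs, feasible or not, $\alpha=1$ and the first step is interior to the trust region. By continuity it is accepted without damping, and $(Z^Tv_1,Z^TB_1Z)\in\hat{\mathcal U}$. Since the constraints are linear, $v_1$ is feasible, and the preceding paragraph applies. □

These results are consistent with properties (1) and (2). In our runs one eigenvalue of $B_k$ grows exponentially and another tends to zero, although every individual step and update passes the usual tests. Theorem 2 shows that, for BFGS matrices, neither boundedness in (1) nor accuracy in (2) can be replaced by a random start.

The theorems do not cover safeguards that bound $B_k$, or that skip the update when $q^Ts/\|s\|^2$ is small, as in Li and Fukushima [2001]. Nor do they assert that the failures persist under general perturbations of $f$. Whether a saddle point of an analytic function can attract an open set of BFGS runs is a question we leave open.
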